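\documentclass{amsart}

\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\begin{document}

\title[Blocking Sets and Disjunctive Decompositions]
{Minimal Blocking Sets and a Short Proof of the Disjunctive
Decomposition for Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{90C23, 90C33, 90C46}

\keywords{bilevel optimization, disjunctive decomposition, PLME,
blocking set, Radon's argument}

\begin{abstract}
This paper concerns bilevel polynomial optimization with linear lower-level
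constraints. Nie, Ye and Zhong showed that such a problem splits into finitely
many branches with polynomial Lagrange multipliers, and that comparing branch
values certifies global and local optimality. Their proof rests on the
Karush-Kuhn-Tucker theorem for linear constraints, which amounts to Farkas'
lemma, and on Carath\'{e}odory's theorem. We give a short proof that assumes
neither. It selects a minimal set of active constraints that blocks all descent
directions. One inequality, adapted from Radon's proof of Helly's theorem, shows
that these constraints are linearly independent. The rest is elementary linear
algebra.
\end{abstract}

\maketitle

\section{Introduction}

Consider the bilevel polynomial optimization problem (BPOP)
\begin{equation}\label{eq:bpop}
	\left\{\begin{array}{cl}
		\min\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
		\st & h(x,y)\ge 0,\quad y\in S(x),
	\end{array}\right.
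\end{equation}
in which $S(x)$ consists of the global minimizers of
\[
	(P_x)\quad \left\{\begin{array}{cl}
		\min\limits_{y\in\re^p} & f(x,y)\\
		\st & g_j(x,y)\coloneqq a_j^Ty-b_j(x)\ge 0\ \ (j\in[m]).
	\end{array}\right.
\]
The vectors $a_j$ are constant, while $F$, $f$, $b_j$ and the entries of $h$ are
polynomials. Let $A$ be the matrix with rows $a_1^T,\ldots,a_m^T$, let
$g=(g_1,\ldots,g_m)$, and put
\[
	\mc{U}\coloneqq\{(x,y)\mid h(x,y)\ge 0,\ g(x,y)\ge 0\},\qquad
	\mc{F}\coloneqq\{(x,y)\in\mc{U}\mid y\in S(x)\}.
\]
Thus \eqref{eq:bpop} asks for the minimum of $F$ over the implicitly given set
$\mc{F}$.

\subsection{The decomposition theorem}

For a label set $J\subseteq[m]$, define
\begin{equation}\label{eq:KJ}
	\mc{K}_J\coloneqq\left\{(x,y)\in\mc{U}\,\left|\
	\exists\,(\lambda_j)_{j\in J}\ \ \st\
	\begin{array}{l}
		\nabla_y f(x,y)=\sum_{j\in J}\lambda_ja_j,\\[2pt]
		\lambda_j\ge 0,\ \lambda_jg_j(x,y)=0\ (j\in J)
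	\end{array}\right.\right\}.
\end{equation}
The largest of these sets, $\mc{K}\coloneqq\mc{K}_{[m]}$, is the
Karush-Kuhn-Tucker (KKT) set. The method of \cite{NWYZ} removes the multipliers
from its description by means of rational expressions, whose degrees can be
high. Nie, Ye and Zhong \cite{NYZ} work instead with the row bases of $A$:
\[
	t\coloneqq\rank A,\qquad
	\mc{P}\coloneqq\{J\subseteq[m]\mid |J|=\rank A_J=t\}.
\]
For $J\in\mc{P}$, the multipliers in \eqref{eq:KJ} are polynomials in $(x,y)$,
called \emph{partial Lagrange multiplier expressions} (PLMEs). The main result
of \cite{NYZ} is that
\begin{equation}\label{eq:main}
	\mc{F}\ \subseteq\ \mc{K}\ =\ \bigcup_{J\in\mc{P}}\mc{K}_J ,
\end{equation}
so that \eqref{eq:bpop} is a disjunctive program, and that its optimizers can be
certified by comparing the minima of $F$ on the branches
\cite[Theorems~2.4, 3.2 and~4.1]{NYZ}. A global certificate compares all
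branches. A local certificate, for a candidate from the branch $J$, compares
only the branches whose labels lie in $J$ or are active at the candidate.

\subsection{Earlier proofs and related work}

The proof in \cite{NYZ} has three stages. First, the inclusion
$\mc{F}\subseteq\mc{K}$ is taken from the KKT theorem for linear constraints,
which amounts to Farkas' lemma. Second, Carath\'{e}odory's theorem replaces the
multiplier vector by a sparse one, giving the equality in \eqref{eq:main}.
Third, Carath\'{e}odory's theorem is applied again near a candidate to get the
local certificate. The later decompositions for generalized Nash equilibrium
problems \cite{CNTZ} and generalized semi-infinite programs \cite{HNZ} also
start from a multiplier vector and apply Carath\'{e}odory's theorem.

The work in these proofs is done by the two cited theorems. Farkas' lemma can be
proved by closedness of finitely generated cones and a nearest point argument
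\cite{Kager}, by an active set method \cite{Dax}, or by induction with
elimination of constraints \cite{Bartl}. Nonnegative multipliers on independent
rows can also be obtained directly, by pivoting with an anti-cycling rule
\cite[Theorem~7.1]{Schrijver} or by perturbing the constraints \cite{FW}.

We discard the superfluous constraints \emph{before} looking for multipliers, so
that the multipliers come from a linear equation. Two known ideas are combined
for this purpose. The first is to pass to a minimal subsystem. Conforti,
Di Summa and Zambelli \cite{CDZ} prove Farkas' lemma in this way, by showing
that a minimally infeasible system remains so when its inequalities become
equations; see also \cite[Section~10]{vS}. That is the closest earlier argument
known to us. The second comes from Radon's proof of Helly's theorem
\cite{Radon}: choose a witness for each deleted constraint, and use the signs in
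a linear dependence among the witnesses. The conclusion of our
Lemma~\ref{lem:block} is classical, being a form of the fundamental theorem of
linear inequalities \cite{Schrijver}. What we offer is the proof.

\subsection*{Contributions}

The paper simplifies the proof of the decomposition theorem in two respects.
\begin{itemize}
\item One short lemma, proved in full, replaces both Farkas' lemma and
Carath\'{e}odory's theorem. It involves no separation, compactness, pivoting,
perturbation or elimination. Its proof is about as long as the usual proof of
Carath\'{e}odory's theorem alone. So the saving lies in proving all of
\eqref{eq:main} for what the equality alone costs by the usual route.

\item The lemma is used once. That use gives the inclusion and the equality in
\eqref{eq:main}, together with the local covering behind the optimality
certificates. No hypothesis is added to those of \cite{NYZ}.
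\end{itemize}

\subsection*{Notation}

We write $[m]=\{1,\ldots,m\}$. For $J\subseteq[m]$, the matrix $A_J$ has the rows
$a_j^T$ with $j\in J$, and $e_j$ is the $j$th unit vector of $\re^J$. Vector
inequalities are entrywise. An empty sum is zero and $\inf\emptyset=+\infty$.
The set $B_\rho(u,v)$ is the closed ball of radius $\rho$ about $(u,v)$. The
lower-level active set is
\[
	\mc{I}(x,y)\coloneqq\{j\in[m]\mid g_j(x,y)=0\}.
\]

Section~\ref{sc:kkt} introduces blocking sets and proves \eqref{eq:main}.
Section~\ref{sc:opt} derives the optimality certificates.
Section~\ref{sc:con} concludes.

\section{Blocking sets and the KKT system}\label{sc:kkt}

\subsection{Minimal blocking sets}

Fix $c\in\re^p$. It will be the gradient of the lower-level objective.

\begin{defi}
A set $T\subseteq[m]$ is blocking for $c$ if, for all $d\in\re^p$,
\begin{equation}\label{eq:block}
	A_Td\ge 0\quad\Longrightarrow\quad c^Td\ge 0.
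\end{equation}
It is minimal if none of its proper subsets is blocking for $c$.
\end{defi}

\begin{lemma}\label{lem:block}
If $T$ is a minimal blocking set for $c$, then the rows of $A_T$ are linearly
independent and $c=A_T^T\lambda$ for some $\lambda\ge0$.
\end{lemma}
\begin{proof}
By minimality, for each $j\in T$ there is $d_j\in\re^p$ with
\[
	c^Td_j<0,\qquad a_i^Td_j\ge 0\quad(i\in T\setminus\{j\}).
\]
Suppose $\sum_{j\in T}w_jA_Td_j=0$, and put $d\coloneqq\sum_{j\in T}|w_j|\,d_j$.
Given $i\in T$, choose $\sigma\in\{1,-1\}$ with $\sigma w_i=|w_i|$. Subtracting
$\sigma\sum_{j\in T}w_ja_i^Td_j=0$ from $a_i^Td$ cancels the term $j=i$ and
leaves
\begin{equation}\label{eq:key}
	a_i^Td=\sum_{j\in T\setminus\{i\}}\big(|w_j|-\sigma w_j\big)\,a_i^Td_j\ \ge\ 0 .
\end{equation}
Now \eqref{eq:block} gives $0\le c^Td=\sum_{j\in T}|w_j|\,c^Td_j$, which forces
$w=0$. So the vectors $A_Td_j$ form a basis of $\re^T$, and $A_T$ has full row
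rank.

If $A_Tz=0$, then \eqref{eq:block} applied to $\pm z$ gives $c^Tz=0$. Hence
$c=A_T^T\lambda$ for some $\lambda$. For $j\in T$, full row rank lets us solve
$A_Tz=e_j$, and then $\lambda_j=c^Tz\ge0$ by \eqref{eq:block}.
\end{proof}

The second paragraph of the proof is the standard argument for independent
constraints; compare \cite[Proposition~5.1]{FW}. All degeneracy is handled by
\eqref{eq:key}. The case $T=\emptyset$ is included, and there the lemma says
that $c=0$.

\subsection{Decomposition of the KKT set}

We prove \eqref{eq:main} in a form that also says where the labels of the branch
can be chosen.

\begin{theorem}\label{thm:dcp}
Let $(x,y)\in\mc{F}\cup\mc{K}$. Suppose $\mc{I}(x,y)\subseteq L\subseteq[m]$ and
$\rank A_L=t$. Then $(x,y)\in\mc{K}_J$ for some $J\in\mc{P}$ with
$J\subseteq L$. In particular, \eqref{eq:main} holds.
\end{theorem}
\begin{proof}
The set $I\coloneqq\mc{I}(x,y)$ is blocking for $c\coloneqq\nabla_yf(x,y)$.
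Indeed, let $A_Id\ge0$. If $(x,y)\in\mc{F}$, then $y+sd$ is feasible for $(P_x)$
for small $s>0$, so $f(x,y+sd)\ge f(x,y)$ and $c^Td\ge0$. If $(x,y)\in\mc{K}$,
then $c$ is a nonnegative combination of the $a_j$ with $j\in I$, and again
$c^Td\ge0$.

Take a minimal blocking set $T\subseteq I$, with $\lambda$ as in
Lemma~\ref{lem:block}. The independent rows of $A_T$ extend to a row basis of
$A_L$, so $T\subseteq J\subseteq L$ for some $J\in\mc{P}$. Set $\lambda_j=0$ for
$j\in J\setminus T$. Since $g_j(x,y)=0$ for $j\in T$, the conditions in
\eqref{eq:KJ} hold, and $(x,y)\in\mc{K}_J$.

The choice $L=[m]$ gives
$\mc{F}\cup\mc{K}\subseteq\bigcup_{J\in\mc{P}}\mc{K}_J\subseteq\mc{K}$, which is
\eqref{eq:main}.
\end{proof}

For completeness, we recall from \cite[Proposition~2.3]{NYZ} why the branches
need no multiplier variables.

\begin{prop}\label{prop:plme}
For $J\in\mc{P}$, the set $\mc{K}_J$ is unchanged if $(\lambda_j)_{j\in J}$ in
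\eqref{eq:KJ} is replaced by the polynomial vector
\[
	\lambda_J(x,y)\coloneqq(A_JA_J^T)^{-1}A_J\nabla_yf(x,y).
\]
If $t=p$, this vector is $A_J^{-T}\nabla_yf(x,y)$ and the gradient equation in
\eqref{eq:KJ} holds identically.
\end{prop}
\begin{proof}
The matrix $A_JA_J^T$ is invertible. Multiplying the gradient equation by
$(A_JA_J^T)^{-1}A_J$ shows that $\lambda_J(x,y)$ is its only possible solution.
If $t=p$, then $A_J$ is invertible, so a solution always exists.
\end{proof}

\begin{example}
Let $n=1$ and $p=2$, with no upper-level constraints, and let
\[
	f=2y_1+y_2,\qquad g=(y_1,\ y_2,\ y_1+y_2-x).
\]
At the origin all three constraints are active and $c=(2,1)$. The minimal
blocking sets are $\{1,2\}$ and $\{1,3\}$. For $T=\{1,3\}$ one can take
$d_1=(-1,1)$ and $d_3=(0,-1)$, whose images under $A_T$ are the independent
vectors $(-1,0)$ and $(0,-1)$. The PLMEs for $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$
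are $(2,1)$, $(1,1)$ and $(-1,2)$. Accordingly $\mc{K}_{\{2,3\}}$ is empty, and
$\mc{F}=\mc{K}$ is the union of
\[
	\mc{K}_{\{1,2\}}=\{(x,0,0)\mid x\le0\}\quad\text{and}\quad
	\mc{K}_{\{1,3\}}=\{(x,0,x)\mid x\ge0\}.
\]
\end{example}

\section{The disjunctive program}\label{sc:opt}

Each $J\in\mc{P}$ has a relaxed and an exact branch problem:
\[
	(P_J):\ \ \vartheta_J\coloneqq\inf_{\mc{K}_J}F,\qquad\qquad
	(P_J^*):\ \ \vartheta_J^*\coloneqq\inf_{\mc{K}_J\cap\mc{F}}F .
\]
Their values satisfy $\vartheta_J\le\vartheta_J^*$.

\subsection{Global and local optimality}

For $(u,v)\in\mc{F}$ and $J\in\mc{P}$, denote
\[
	\mc{P}_J(u,v)\coloneqq\{J'\in\mc{P}\mid J'\subseteq\mc{I}(u,v)\cup J\}.
\]

\begin{theorem}\label{thm:opt}
The optimal value of \eqref{eq:bpop} is $\min_{J\in\mc{P}}\vartheta_J^*$.
Moreover, let $(u,v)\in\mc{F}$ and $J\in\mc{P}$.
\begin{enumerate}
\item[(i)] The point $(u,v)$ is a global optimizer of \eqref{eq:bpop} if and
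only if $F(u,v)\le\vartheta_{J'}^*$ for all $J'\in\mc{P}$.
\item[(ii)] It is a local optimizer if and only if, for some $\rho>0$, we have
$F\ge F(u,v)$ on $\mc{K}_{J'}\cap\mc{F}\cap B_\rho(u,v)$ for all
$J'\in\mc{P}_J(u,v)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:main}, $\mc{F}$ is the union of the sets $\mc{K}_{J'}\cap\mc{F}$
over $J'\in\mc{P}$. This gives the optimal value and (i).

In (ii), necessity is immediate. For sufficiency, put
$L\coloneqq\mc{I}(u,v)\cup J$, so that $\rank A_L=t$. As in \cite{NYZ}, shrink
$\rho$ until $g_j>0$ on $B_\rho(u,v)$ for all $j\notin L$. Every
$(x,y)\in\mc{F}\cap B_\rho(u,v)$ then has $\mc{I}(x,y)\subseteq L$. By
Theorem~\ref{thm:dcp} it lies in some $\mc{K}_{J'}$ with
$J'\in\mc{P}_J(u,v)$, so $F(x,y)\ge F(u,v)$.
\end{proof}

\subsection{Certificates from branch problems}

The certificates of \cite{NYZ} are special cases. Parts (i), (ii) and (iii)
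below give, in order, Theorem~3.2 with Corollary~3.3, Theorem~4.1, and
Theorem~3.5 of that paper.

\begin{cor}
Let $J\in\mc{P}$ and $(u,v)\in\mc{F}$.
\begin{enumerate}
\item[(i)] Suppose $(u,v)$ solves $(P_J)$. It is a global optimizer of
\eqref{eq:bpop} if $\vartheta_J\le\vartheta_{J'}$ for all $J'\in\mc{P}$. It is a
local optimizer if this inequality holds for all $J'\in\mc{P}_J(u,v)$, and in
particular if $\mc{I}(u,v)\subseteq J$.

\item[(ii)] Suppose $(u,v)$ solves $(P_J^*)$. It is a global optimizer of
\eqref{eq:bpop} if and only if $\vartheta_J^*\le\vartheta_{J'}^*$ for all
$J'\in\mc{P}$. It is a local optimizer if this inequality holds for all
$J'\in\mc{P}_J(u,v)$. Infeasible branches can be omitted from both comparisons.

\item[(iii)] Suppose that, for some $\rho>0$, we have $F\ge F(u,v)$ on
$\mc{K}_{J'}\cap B_\rho(u,v)$ for all $J'\in\mc{P}_J(u,v)$. Then $(u,v)$ is a
local optimizer of \eqref{eq:bpop}.
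\end{enumerate}
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:opt}. In (i), use $F(u,v)=\vartheta_J$ and
$\vartheta_{J'}\le\vartheta_{J'}^*$, and note that $\mc{P}_J(u,v)=\{J\}$ when
$\mc{I}(u,v)\subseteq J$. In (ii), use $F(u,v)=\vartheta_J^*$, and note that an
infeasible branch has value $+\infty$. In (iii), use
$\mc{K}_{J'}\cap\mc{F}\subseteq\mc{K}_{J'}$.
\end{proof}

\section{Conclusions}\label{sc:con}

We have derived the disjunctive decomposition of \cite{NYZ} and its optimality
certificates from one fact: a minimal set of constraints that blocks descent is
linearly independent. The proofs need only that $f$ is differentiable in $y$ and
that each $b_j$ is continuous. Polynomial data serve to make each $(P_J)$ a
polynomial optimization problem. How to solve the individual branches is a
separate question, for which we refer to the Moment-SOS relaxations and feasible
extensions in \cite{NYZ}.

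\end{document}
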